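\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ht}{\boldsymbol{\mathcal{H}}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\om}{\boldsymbol{\omega}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\title{Which Tensor Trains Are Weighted Automata?\\ Spectral Learning from a Single Sequence Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
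\maketitle

\begin{abstract}
On the sequences of any one length, a weighted finite automaton (WFA), or equivalently a linear second-order recurrent network (2-RNN), computes a tensor of low tensor train rank. In this paper, we determine which tensor trains come from small automata. The answer is given by the \emph{window rank}, the largest rank of a matrix pairing the words of a given length with their two-sided contexts at all positions. A WFA with $n$ states has window rank at most $n^2$. We prove the converse: every tensor of tensor train rank $r$ and window rank $\rho$ is computed by a WFA with at most $7r\rho$ states, whatever its order, and with no genericity or injectivity assumption. The bound is optimal up to the constant, and the exact minimum is NP-hard to compute. In particular, translation-invariant states of Schmidt rank $r$ need $\Theta(r^2)$ automaton states in the worst case, independently of the number of sites. The proof yields a spectral algorithm that learns from a single length $l$. From $10dn^4$ non-adaptive evaluations of any linear 2-RNN with $n$ states and input dimension $d$, it returns with probability one a linear 2-RNN with at most $7n^3$ states that is exact at length $l$. Neither bound depends on $l$.
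\end{abstract}

\section{Introduction}

A recurrent model applies the same update at every position of a sequence, so its size does not grow with the length of its input. Weighted finite automata (WFA) are the linear models of this kind. Their theory rests on one theorem: the number of states needed to compute a function on words is the rank of its Hankel matrix \cite{CP,Fliess}. The constructive proof of this theorem is the basis of spectral learning \cite{HKZ,BDR,BCLQ}. Li, Precup and Rabusseau \cite{LPR} showed that WFA coincide with linear second-order recurrent networks (2-RNN). They deduced an algorithm that learns such a network from sequences of three lengths $L$, $2L$ and $2L+1$.

Tensor trains \cite{Oseledets}, known in physics as matrix product states, describe a function on the sequences of one length $l$ by a product of $l$ cores. It is shown in \cite[Theorem~2]{LPR} that a WFA with $n$ states gives a tensor train of rank at most $n$ at every length. This connection goes in one direction only, since a tensor train may use a different core at each position. The obvious conversion into an automaton stores the position in the state and multiplies the size by $l$. The same factor appears in the standard construction of a site-independent representation of a translation-invariant quantum state \cite[Theorem~3]{PVWC}. The Hankel matrix does not say when this factor can be avoided, because one length reveals only one antidiagonal of its blocks.

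In this work, we supply the missing direction. Given a tensor $\Ht$ of order $l$, form for each $k$ the matrix with entries $\Ht(uxv)$, whose rows are the words $x$ of length $k$ and whose columns are the contexts $(u,v)$. Let $\rho$ be the largest rank of these matrices, $r$ the tensor train rank, and $n(\Ht)$ the least number of states of a WFA that computes $\Ht$ at length $l$. We prove
\begin{equation}\label{eq:main}
\max(r,\sqrt{\rho})\ \le\ n(\Ht)\ \le\ 7r\rho .
\end{equation}
Since $r\le\rho$, explicit matrix ranks determine the cost of sharing weights up to a polynomial. The order of the tensor and the size of the alphabet play no role.

We then turn the proof into a learning algorithm. The shared core can be computed from the first $O(\rho)$ cores of the train, so the middle cores never have to be estimated. The number of evaluations of the target is therefore independent of the length, although every evaluation is made at that one length.

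\paragraph{Summary of contributions.}
We give a \emph{rank characterization of the tensor trains computed by small WFA} (Theorem~\ref{thm:main}, Section~\ref{sec:main}). It implies that \emph{translation invariance always allows weights to be shared}, at a quadratic cost (Corollary~\ref{cor:cyclic}). We show that both bounds are \emph{optimal up to constants} and that exact minimization is NP-hard (Section~\ref{sec:lower}). Finally, we obtain a \emph{spectral algorithm that learns any linear 2-RNN at a single length}, with a number of queries and a hypothesis size that are independent of this length (Theorem~\ref{thm:learn}, Section~\ref{sec:learn}). All results concern exact values, and the algorithm uses exact arithmetic.

\paragraph{Related work.}
Automata have long been used to construct matrix product states \cite{CB}. In the other direction, shared cores are known to exist under hypotheses on an infinite chain or on a family of Hamiltonians \cite{FNW,Matsui,Ogata}, and their recovery under an injectivity hypothesis is treated in \cite{PVWC}. When the product of cores is closed by a trace, the bond dimension must grow with $l$ already for the W state \cite{PVWC,MS,DN,KSB}, although this state is a limit of traces of dimension two \cite{CLVW}. Florido-Llin\`as et al.\ \cite{FAPC} give a canonical form for uniform matrix product states with a boundary, which include WFA. They start from a uniform representation, whereas we ask when a small one exists.

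A general tensor train can be learned from a number of evaluations that grows with $l$ \cite{BBBKV,KS,OT}, and our estimate of the outer cores is the usual one from this literature. For deterministic automata and arbitrary labeled samples, the smallest consistent automaton cannot be approximated within any polynomial unless $\mathrm{P}=\mathrm{NP}$ \cite{PW}. Our results show that WFA and complete samples of one length behave differently.

The proof works in a graded algebra whose components have bounded dimension. Such algebras are studied in \cite{SSW,Piontkovski}. Two of our tools adapt commutative ideas: cutting a graded component by generic linear forms \cite{Green}, and obtaining multiplication matrices by dividing by such a form \cite{BCMT}. The closest commutative analogue of \eqref{eq:main} is the description in \cite{BB} of forms of high degree with small catalecticant rank. Related dimension counts for products of matrices underlie the quantum Wielandt inequalities \cite{MS,Shitov}. Our proofs do not rely on any of these results.

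\section{Preliminaries}

In this section, we fix our notation for tensor trains, automata and random sequences. The field $\F$ is $\R$ or $\mathbb{C}$, and $\Sigma$ is an alphabet with $d$ letters. We write $|w|$ for the length of a word, $\e_i$ for a canonical basis vector, $\mat{M}^\dagger$ for a pseudo-inverse and $[\,\cdot\,]$ for the indicator of a condition. States are row vectors, on which maps written in bold act from the right.

Let $T_k$ be the space of formal linear combinations of the words of length $k$. Concatenation makes $T=\bigoplus_k T_k$ an algebra. We identify $T_1$ with $\F^d$, so that a sequence of vectors $x_1,\dots,x_k$ gives a product $x_1\cdots x_k\in T_k$. Functions on words are extended to $T$ by linearity.

\subsection{Tensors and Tensor Trains}

A tensor of order $l$ is a function $\Ht:\Sigma^l\to\F$, which we always assume to be nonzero. For $0\le k\le l$, its \emph{state space} after $k$ letters is
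\[
E_k=T_k\,\big/\,\{x\in T_k:\ \Ht(xv)=0\text{ for all }v\in\Sigma^{l-k}\}.
\]
The dimension of $E_k$ is the rank of the $k$th unfolding of $\Ht$, and the \emph{tensor train rank} is $r(\Ht)=\max_k\dim E_k$. Appending a letter $\sigma$ defines a linear map $\G_k^\sigma:E_{k-1}\to E_k$. These maps are the \emph{cores} of a minimal tensor train. To compute $\Ht(w)$, one applies $\G_1^{w_1}\cdots\G_l^{w_l}$ to the class of the empty word, and then the linear form that $\Ht$ induces on $E_l$.

\subsection{Weighted Automata and Recurrent Neural Networks}

A WFA with $n$ states consists of vectors $\al,\om\in\F^n$ and matrices $\A^\sigma\in\F^{n\times n}$ for $\sigma\in\Sigma$. It computes $f(w)=\al^\top\A^w\om$, where $\A^w=\A^{w_1}\cdots\A^{w_k}$. The linear 2-RNN with the same parameters maps a sequence of vectors $x_1,\dots,x_k$ to $f(x_1\cdots x_k)$. As in \cite[Theorem~3]{LPR}, we treat the two as one model.

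We write $n(\Ht)$ for the least number of states of a WFA that agrees with $\Ht$ on $\Sigma^l$. Its values at other lengths are unconstrained. Letting the cores act on $E_0\oplus\dots\oplus E_l$ gives
\begin{equation}\label{eq:stack}
n(\Ht)\le(l+1)\,r(\Ht).
\end{equation}

\subsection{Random Products}

A \emph{random vector} is a standard Gaussian vector of $\R^d\subseteq T_1$, and a \emph{random product} is a product of independent random vectors. Statements about them hold with probability one. A nonzero polynomial vanishes only on a null set, which has two consequences.
\begin{itemize}
\item[(R1)] The rank of a matrix whose entries are polynomials in random vectors is almost surely equal to a constant.
\item[(R2)] If a linear map on $T_k$ has rank at most $m$, the images of $m$ independent random products span its range.
\end{itemize}
For (R2), note that a nonzero linear form on $T_k$ is a nonzero polynomial in the factors of a product. The image of each new product therefore avoids any given proper subspace of the range.

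\section{From Tensor Trains to Weighted Automata}\label{sec:main}

In this section, we introduce the window rank and prove \eqref{eq:main}.

\subsection{Window Rank of a Tensor}

An unfolding looks at one position of the train. To detect shared weights, we compare the behavior of a block of letters at all positions at once.

\begin{definition}
For $0\le k\le l$, the \emph{window matrix} $\mat{W}_k$ of $\Ht$ has a row for each $x\in\Sigma^k$, a column for each pair of words $(u,v)$ with $|u|+|v|=l-k$, and entries $\Ht(uxv)$. The \emph{window rank} is $\rho(\Ht)=\max_k\rank\mat{W}_k$.
\end{definition}

The columns with $u$ empty form the $k$th unfolding, so $r(\Ht)\le\rho(\Ht)$. If a WFA with $n$ states computes $\Ht$, then $\Ht(uv)=(\al^\top\A^u)(\A^v\om)$ and $\Ht(uxv)=\Tr(\A^x\,\A^v\om\al^\top\A^u)$. Hence
\begin{equation}\label{eq:easy}
r(\Ht)\le n(\Ht)\qquad\text{and}\qquad\rho(\Ht)\le n(\Ht)^2 .
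\end{equation}

For example, let $\Ht(0^j10^{l-1-j})=c_j$ and let $\Ht$ vanish elsewhere. Its tensor train rank is at most two. However, $\mat{W}_k$ contains the $k\times(l-k+1)$ matrix $(c_{i+j})$, so generic coefficients require at least $\sqrt{l/2}$ states. We will show that the window rank accounts for every such obstruction.

\subsection{The Algebra of Windows}

For the rest of this section, fix integers $r\ge r(\Ht)$ and $\rho\ge\rho(\Ht)$. We say that $x\in T_k$ \emph{occurs at position $p$} if $\Ht(uxv)\neq0$ for some words $u,v$ with $|u|=p$ and $|v|=l-k-p$. We will ignore occurrences that meet the last $\rho$ letters. Let
\[
J_k=\{x\in T_k:\ x\text{ occurs at no position }p\le l-k-\rho\},\qquad B_k=T_k/J_k .
\]
If $\sigma x$ occurs at $p$, then $x$ occurs at $p+1$. If $x\sigma$ occurs at $p$, then so does $x$. Thus $\bigoplus_kJ_k$ is a two-sided ideal, and $B=\bigoplus_kB_k$ is an algebra. The dimension of $B_k$ is the rank of a set of columns of $\mat{W}_k$, and it is zero for $k>l-\rho$. In particular,
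\[
\dim B_k\le\rho\qquad\text{for all }k.
\]
For $k\le l-\rho$, an element of $J_k$ does not occur at position $0$. This gives natural maps $B_k\to E_k$, which commute with appending letters.

We first show that $B$ can be read near the beginning of the train.

\begin{lemma}\label{lem:early}
If $x\in T_k$ is nonzero in $B$, then $x$ occurs at a position smaller than $\rho$. Consequently:
\begin{itemize}
\item[(a)] for $k\le l-2\rho+1$, $x$ is zero in $B$ if and only if it occurs at no position smaller than $\rho$;
\item[(b)] for $k\le l-2\rho$, if $x$ is nonzero in $B$, then so is $x\sigma$ for some letter $\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $p$ be the first position at which $x$ occurs, and let $\Ht(uxv)\ne0$ with $|u|=p$. Since $x\notin J_k$, we have $|v|\ge\rho$. Suppose that $p\ge\rho$. For $0\le i\le\rho$, let $x_i\in T_{k+\rho}$ be $x$ preceded by the last $i$ letters of $u$ and followed by the first $\rho-i$ letters of $v$. Then $x_i$ occurs at $p-i$. It occurs at no earlier position, because an occurrence of $x_i$ at $p'$ gives an occurrence of $x$ at $p'+i$.

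Consider a nontrivial linear combination of the $x_i$, and let $i$ be the largest index with a nonzero coefficient. No other term occurs at $p-i$, so the combination does. Hence $\rank\mat{W}_{k+\rho}\ge\rho+1$, a contradiction.

Part (a) follows because $\rho-1\le l-k-\rho$. For (b), let $\sigma$ be the first letter of $v$. Then $x\sigma$ occurs at $p\le\rho-1\le l-(k+1)-\rho$.
\end{proof}

Next, after a long enough random product, an arbitrary letter can be traded for one more random factor.

\begin{lemma}\label{lem:absorb}
For independent random vectors $z_1,\dots,z_{\rho+1}$ and every $s\ge\rho$,
\[
z_1\cdots z_{\rho+1}\,B_s=z_1\cdots z_\rho\,B_{s+1}.
\]
\end{lemma}

\begin{proof}
The spaces $z_1\cdots z_tB_{\rho+1-t}$, for $0\le t\le\rho+1$, form a decreasing chain of $\rho+2$ subspaces of $B_{\rho+1}$. By (R1) their dimensions are constants, and these lie between $0$ and $\rho$. Hence there is a fixed $t\le\rho$ such that, almost surely,
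\[
z_1\cdots z_{t+1}B_{\rho-t}=z_1\cdots z_tB_{\rho+1-t}.
\]
The same identity holds for $z_{\rho+1-t},\dots,z_{\rho+1}$, which have the same joint law as $z_1,\dots,z_{t+1}$. Multiply that identity on the left by $z_1\cdots z_{\rho-t}$ and on the right by $B_{s-\rho+t}$, and take spans.
\end{proof}

Let $q_s$ be the almost sure dimension of $z_1\cdots z_\rho B_s$. Lemma~\ref{lem:absorb} implies that $q_s$ does not increase for $s\ge\rho$. We now show that it can decrease only near the end of the train.

\begin{lemma}\label{lem:constant}
The dimension $q_s$ is constant for $\rho\le s\le l-4\rho+2$.
\end{lemma}

\begin{proof}
For $s\ge\rho$, left multiplication by $z_1$ maps $z_2\cdots z_{\rho+1}B_s$ onto $z_1\cdots z_\rho B_{s+1}$, by Lemma~\ref{lem:absorb}. Its kernel $K_s\subseteq B_{\rho+s}$ has dimension $q_s-q_{s+1}$. Therefore
\[
\sum_{s\ge\rho}\dim K_s\le q_\rho\le\rho .
\]
We have $K_s\sigma\subseteq K_{s+1}$ for every letter. By Lemma~\ref{lem:early}(b), $K_s\ne0$ implies $K_{s+1}\ne0$ as long as $s\le l-3\rho$. If $K_s\ne0$ for some $s\le l-4\rho+1$, the $\rho+1$ spaces $K_s,\dots,K_{s+\rho}$ are thus all nonzero, which contradicts the inequality.
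\end{proof}

\subsection{Sharing the Cores}

To share weights, we need to identify the spaces at consecutive positions in a way that commutes with appending letters. Left multiplications always commute with appending letters. We will find two invertible ones, of degrees $\rho+1$ and $\rho+2$, and divide one by the other. The quotient moves the position by exactly one step.

\begin{lemma}\label{lem:loop}
Let $l>6\rho$ and $m=l-6\rho$. Let $z_1,\dots,z_\rho,y,y'$ be independent random vectors, and set $Z=z_1\cdots z_\rho$ and $Q=ZB_\rho$. For each letter $\sigma$, there is a unique linear map $\A^\sigma:Q\to Q$ such that
\begin{equation}\label{eq:core}
Zyy'\,(x\A^\sigma)=Zy\,x\,\sigma\quad\text{in }B_{3\rho+2},\qquad\text{for all }x\in Q.
\end{equation}
Moreover, there is a linear map $\pi:Q\to B_{l-4\rho}$ such that $\pi(x\A^w)=xw$ for all $x\in Q$ and $w\in\Sigma^m$.
\end{lemma}

\begin{proof}
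Write $R_s=ZB_s$. In each of the products $ZyZ$ and $Zyy'Z$, any $\rho+1$ consecutive factors are distinct, hence independent. We may thus use Lemma~\ref{lem:absorb} to remove the last factor repeatedly, until only $Z$ remains. For $s\ge\rho$, this gives
\[
Zy\,R_{s+1}=R_{s+\rho+2}=Zyy'\,R_s .
\]
For $\rho\le s\le l-5\rho$, the spaces $R_s$, $R_{s+1}$ and $R_{s+\rho+2}$ have the same dimension by Lemma~\ref{lem:constant}, so both left multiplications are bijective. For these $s$, the equation
\[
Zy\,\theta(x)=Zyy'\,x
\]
defines a linear bijection $\theta:R_s\to R_{s+1}$. Multiplying the equation on the right by $\sigma$ shows that $\theta(x\sigma)=\theta(x)\sigma$ for $x\in R_s$, whenever $s+1\le l-5\rho$.

Equation~\eqref{eq:core} says that $\theta(x\A^\sigma)=x\sigma$, so it has the unique solution $x\A^\sigma=\theta^{-1}(x\sigma)$. For $0\le j<m$ and $x\in Q=R_\rho$, we obtain
\[
\theta^{j+1}(x\A^\sigma)=\theta^j(x\sigma)=\theta^j(x)\,\sigma .
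\]
By induction on $|w|\le m$, we have $\theta^{|w|}(x\A^w)=xw$. Take $\pi=\theta^m$.
\end{proof}

We can now state the main result. Outside two boundary layers whose total width is $6\rho$, the cores of the train can be replaced by copies of a single core.

\begin{theorem}\label{thm:main}
Let $\Ht$ be a tensor of any order $l$ over any finite alphabet, with $r(\Ht)\le r$ and $\rho(\Ht)\le\rho$. Then
\[
n(\Ht)\le7r\rho .
\]
More precisely, if $l>6\rho$, there are a space $Q$ of dimension at most $r\rho$ and linear maps $\mat{P}:E_{2\rho}\to Q$, $\A^\sigma:Q\to Q$ and $\mat{S}:Q\to E_{l-4\rho}$ such that
\begin{equation}\label{eq:bulk}
\G_{2\rho+1}^{w_1}\cdots\G_{l-4\rho}^{w_m}=\mat{P}\,\A^{w}\,\mat{S}\qquad\text{for all words $w$ of length }m=l-6\rho .
\end{equation}
\end{theorem}

\begin{proof}
If $l\le6\rho$, the bound follows from \eqref{eq:stack}. Otherwise, apply Lemma~\ref{lem:loop} independently $r$ times, obtaining $Z_i$, $Q_i$, $\A_i^\sigma$ and $\pi_i$. Set $Q=\bigoplus_iQ_i$ and $\A^\sigma=\bigoplus_i\A_i^\sigma$. Then $\dim Q\le r\rho$.

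Let $\mat{C}:Q\to E_{2\rho}$ send $(x_1,\dots,x_r)$ to the class of $\sum_ix_i$. Let $\mat{S}:Q\to E_{l-4\rho}$ send it to the class of $\sum_i\pi_i(x_i)$. By Lemma~\ref{lem:loop},
\[
\A^w\mat{S}=\mat{C}\,\G_{2\rho+1}^{w_1}\cdots\G_{l-4\rho}^{w_m}.
\]
By (R2), the classes of $Z_1,\dots,Z_r$ span $E_\rho$. Hence the classes of the $Z_iu$ with $u\in\Sigma^\rho$ span $E_{2\rho}$, and $\mat{C}$ is onto. Any $\mat{P}$ such that $\mat{P}\mat{C}$ is the identity now satisfies \eqref{eq:bulk}.

Consider the WFA whose state space is the direct sum of the spaces below:
\begin{equation}\label{eq:wfa}
E_0\xrightarrow{\G_1^\sigma}\cdots\xrightarrow{\G^\sigma_{2\rho-1}} E_{2\rho-1}\xrightarrow{\G_{2\rho}^\sigma\mat{P}}Q\xrightarrow{\mat{S}\G_{l-4\rho+1}^\sigma}E_{l-4\rho+1}\longrightarrow\cdots\xrightarrow{\G_l^\sigma}E_l .
\end{equation}
The nonzero blocks of its transition matrix for $\sigma$ are these arrows and the loop $\A^\sigma$ on $Q$. It starts from the class of the empty word in $E_0$ and reads its output by applying $\Ht$ on $E_l$. A path of $l$ steps from $E_0$ to $E_l$ uses the $6\rho$ arrows once each, so it takes the loop exactly $m$ times. By \eqref{eq:bulk}, the WFA computes $\Ht$ on $\Sigma^l$. It has at most $2\rho r+r\rho+4\rho r$ states.
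\end{proof}

Together with \eqref{eq:easy}, this proves \eqref{eq:main}. Upper bounds on ranks pass to limits, so the theorem also controls networks whose weights diverge while their outputs converge: \emph{if $\Ht$ is a limit of tensors computed by WFA with $n$ states, then $n(\Ht)\le7n^3$.}

\subsection{Translation-Invariant Tensors}

We call $\Ht$ \emph{cyclic} if $\Ht(uv)=\Ht(vu)$ whenever $|u|+|v|=l$. Such a tensor is a translation-invariant state on a ring of $l$ sites, and $r(\Ht)$ is the largest Schmidt rank of an interval.

\begin{corollary}\label{cor:cyclic}
Let $\Ht$ be cyclic with tensor train rank $r$. Then $n(\Ht)\le7r^2$. Over $\mathbb{C}$, the tensor $\Ht$ is also a limit of tensors $w\mapsto\Tr(\mat{M}^{w_1}\cdots\mat{M}^{w_l})$ with matrices $\mat{M}^\sigma$ of size at most $14r^2$.
\end{corollary}

\begin{proof}
Since $\Ht(uxv)=\Ht(xvu)$, every column of $\mat{W}_k$ is a column of the $k$th unfolding. Hence $\rho(\Ht)=r$, and Theorem~\ref{thm:main} gives a WFA with at most $7r^2$ states.

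For the second claim, we differentiate a trace, as is commonly done for the W state \cite{CLVW}. With the parameters of this WFA,
\[
\Tr\prod_{t=1}^l(\mat{I}+\varepsilon\om\al^\top)\A^{w_t}=\Tr\A^w+\varepsilon\sum_{t=1}^l\Ht(w_t\cdots w_lw_1\cdots w_{t-1})+O(\varepsilon^2).
\]
The sum equals $l\,\Ht(w)$. Take $\mat{M}^\sigma=(\varepsilon l)^{-1/l}\big((\mat{I}+\varepsilon\om\al^\top)\A^\sigma\oplus\zeta\A^\sigma\big)$ with $\zeta^l=-1$, and let $\varepsilon\to0$.
\end{proof}

Conversely, a limit of such traces of size $D$ has tensor train rank at most $D^2$. Once limits are allowed, the uniform periodic bond dimension of every translation-invariant state is therefore polynomially related to its Schmidt rank.

\section{Lower Bounds on the Cost of Weight Sharing}\label{sec:lower}

In this section, we show that the product $r\rho$ cannot be improved and that the exact value of $n(\Ht)$ is hard to compute.

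\subsection{Optimality of the Number of States}

Our examples require the automaton to remember one of $\mu$ symbols while it checks a pattern of period $p$. These two costs add in the window rank. We will show that they multiply in the number of states. Since the automaton is unconstrained at other lengths, we use a refinement argument of Jordan--H\"older type in place of a Hankel matrix.

Fix letters $c_0,\dots,c_{p-1}$, indexed modulo $p$. A \emph{chain} $M$ on an interval of integers consists of vector spaces $M_k$ and, for each letter, linear maps $M_k\to M_{k+1}$. Subchains, quotients and direct sums are formed at each $k$. A \emph{subquotient} is a quotient of a subchain. Let $D_t^\mu$ be the chain whose spaces are all $\F^\mu$, and in which, from $k$ to $k+1$, the letter $c_{k+t}$ acts as the identity and the other letters act as zero.

\begin{lemma}\label{lem:chains}
Let $M$ be a chain with $\dim M_k\le N$, on an interval with at least $2(2\mu p+1)^e$ points. If $D_t^\mu$ is a subquotient of $M$ for $e$ distinct residues $t$, then $N\ge e\mu$.
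\end{lemma}

\begin{proof}
We use induction on $e$, the case $e=0$ being trivial. For one of the residues $t_0$, write $X/Y\cong D_{t_0}^\mu$. For each other residue $t$, write $X_t/Y_t\cong D_t^\mu$. The images of $X_t\cap Y$ and $X_t\cap X$ are two nested subchains of $X_t/Y_t$. They cut it into three layers, which are subquotients of $Y$, $X/Y$ and $M/X$ respectively.

A subchain of $D_t^\mu$ is an increasing sequence of subspaces of $\F^\mu$, so it changes at most $\mu$ times. The subchains above change at most $2\mu p$ times in total. Restrict to a subinterval with at least $2(2\mu p+1)^{e-1}$ points on which none of them changes. There the three layers are $D_t^{\mu_1}$, $D_t^{\mu_2}$ and $D_t^{\mu_3}$, with $\mu_1+\mu_2+\mu_3=\mu$. From $k$ to $k+1$, the letter $c_{k+t}$ acts as the identity on the middle layer and as zero on $X/Y$. Hence $\mu_2=0$.

It follows that each remaining $D_t^\mu$ is a subquotient of $Y\oplus M/X$. The spaces of this chain have dimension at most $N-\mu$, and the induction hypothesis gives $N-\mu\ge(e-1)\mu$.
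\end{proof}

\begin{theorem}\label{thm:sharp}
For all $\mu,p\ge1$, there are tensors $\Ht$ and $\Ht'$ of arbitrarily large order, each requiring at least $\mu p$ states, such that
\begin{itemize}
\item[(a)] $r(\Ht)\le\mu$ and $\rho(\Ht)\le2\mu+p$;
\item[(b)] $\Ht'$ is cyclic and $r(\Ht')\le2\mu+2p$.
\end{itemize}
\end{theorem}

\begin{proof}
Add letters $a_i,b_i$ for $1\le i\le\mu$, and let $\gamma=(c_0\cdots c_{p-1})^j$. Let $\Ht$ be the indicator of the $\mu$ words $a_i\gamma b_i$, and let $\Ht'$ be the indicator of all their rotations.

Clearly $r(\Ht)\le\mu$. The nonzero rows of a window matrix of $\Ht$ are indexed by factors of these words. Among the factors of a given length, at most $\mu$ start with some $a_i$, at most $\mu$ end with some $b_i$, and at most $p$ lie in $\gamma$. This proves (a).

For (b), cut a rotation into a nonempty prefix and a nonempty suffix of given lengths. If the prefix contains $b_ia_i$, the suffix is a factor of $\gamma$, and likewise with the two exchanged. These cases occupy at most $p$ columns and $p$ rows of the unfolding. In the $2\mu$ remaining rotations, $b_ia_i$ straddles the cut or the two ends. The rank is thus at most $2p+2\mu$.

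Now take a WFA with $N$ states for either tensor. Let $M$ be the chain on $\mathbb{Z}$ with $M_k=\F^N$, in which each letter acts by its transition matrix. For $0\le k\le pj$, let $X_k$ be spanned by the vectors $\al^\top\A^{a_iw}$ with $1\le i\le\mu$ and $w\in\{c_0,\dots,c_{p-1}\}^k$. These spaces form a subchain. Let $\gamma_{\le k}$ and $\gamma_{>k}$ be the first $k$ letters of $\gamma$ and the remaining ones. The linear map $\mat{x}\mapsto(\mat{x}\A^{\gamma_{>k}b_{i'}}\om)_{i'\le\mu}$ sends $\al^\top\A^{a_iw}$ to $[w=\gamma_{\le k}]\,\e_i$. These maps exhibit $D_0^\mu$ as a quotient of $X$.

The chain $M$ is invariant under shifts of $k$. Shifting $X$ therefore shows that all $p$ chains $D_t^\mu$ are subquotients of $M$ on $[0,pj-p]$. For large $j$, Lemma~\ref{lem:chains} gives $N\ge\mu p$.
\end{proof}

For $\rho\ge3r$, the choice $\mu=r$ and $p=\rho-2r$ shows that Theorem~\ref{thm:main} cannot be improved below $r\rho/3$. The choice $\mu=p=\lfloor r/4\rfloor$ gives cyclic tensors of rank at most $r$ that need $\lfloor r/4\rfloor^2$ states. This covers the range $r\le\rho<3r$, and it matches the first bound of Corollary~\ref{cor:cyclic} up to a constant.

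\subsection{Hardness of Exact Minimization}

When a function is given at all lengths, its minimal WFA is found by linear algebra. At a single length this fails, unless $\mathrm{P}=\mathrm{NP}$.

\begin{proposition}\label{prop:np}
Given an integer tensor $\Ht$ of order three and an integer $N$, it is NP-hard to decide whether $n(\Ht)\le N$.
\end{proposition}

\begin{proof}
We reduce from the NP-complete partition problem \cite{Karp}: given integers $g_1,\dots,g_p$, are there signs $\xi_i=\pm1$ with $\sum_ig_i\xi_i=0$? Index coordinates by $\Lambda=\{0,\dots,p\}\cup\{0',\dots,(p+1)'\}$, and set $N=|\Lambda|$ and $\mat{g}=\sum_ig_i\e_i$. Define
\[
\mat{F}_0=\e_0\e_0^\top,\qquad\mat{F}_k=\e_k\e_k^\top-\e_0\e_0^\top\quad(1\le k\le p),\qquad\mat{F}_{p+1}=\mat{g}\mat{g}^\top,
\]
and $\mat{K}_k=\mat{F}_k+\e_0\e_{k'}^\top-\e_{k'}\e_0^\top$. The alphabet consists of $\Lambda$ and new letters $\tau_1,\dots,\tau_{p+1}$. We also write $\tau_0$ for the letter $0'$. Let $\Ht(i\,j\,\tau_k)=(\mat{K}_k)_{ij}$ for $i,j\in\Lambda$ and $0\le k\le p+1$, and let $\Ht$ vanish elsewhere.

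The rows of the first unfolding indexed by $\Lambda$ are independent. Indeed, suppose that $\eta^\top\mat{K}_k=0$ for all $k$. Column $0'$ of $\mat{K}_0$ gives $\eta_0=0$. Column $k$ of $\mat{K}_k$ gives $\eta_k=0$ for $1\le k\le p$. Column $0$ of each $\mat{K}_k$ then gives $\eta_{k'}=0$. In particular, $n(\Ht)\ge N$.

Suppose that a WFA with $N$ states computes $\Ht$. The vectors $\al^\top\A^i$ for $i\in\Lambda$ must form a basis, and the vectors $\A^v\om$ with $|v|=2$ must span $\F^N$. Hence $\al^\top\A^{\tau_k}=0$ for $k\ge1$. Write $\al^\top=\al^\top\sum_{i\in\Lambda}\xi_i\A^i$. Using this identity twice gives, for every letter $c$,
\[
\al^\top\A^c\om=\sum_{i,j\in\Lambda}\xi_i\xi_j\,\Ht(i\,j\,c).
\]
Taking $c=\tau_k$ shows that $\xi^\top\mat{F}_k\xi=0$ for $k\ge1$. For $c\in\Lambda$, the right-hand side is $[c=0']\,\xi_0^2$, so $\om\ne0$ forces $\xi_0\neq0$. The numbers $\xi_i/\xi_0$ for $1\le i\le p$ thus solve the partition instance.

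Conversely, extend a solution by $\xi_0=1$ and $\xi_{k'}=0$. Set $\al=\xi$, $\om=\e_{0'}$ and $\mat{s}_k=\mat{K}_k^\top\xi=\mat{F}_k\xi+\e_{k'}$. The vectors $\om,\mat{s}_0,\dots,\mat{s}_{p+1}$ are independent. For $j\in\Lambda$, $i\ge1$ and $k\ge0$, we prescribe
\begin{align*}
\al^\top\A^j&=\e_j^\top,&\A^j\mat{s}_k&=\mat{K}_k\e_j,&\A^j\om&=[j=0']\,\mat{s}_0,\\
\al^\top\A^{\tau_i}&=0,&\A^{\tau_i}\mat{s}_k&=0,&\A^{\tau_i}\om&=\mat{s}_i .
\end{align*}
One can prescribe $\al^\top\A$ together with the values of $\A$ on independent vectors $\mat{v}$, provided the two prescriptions give the same numbers $\al^\top\A\mat{v}$. Here they do, because $\al^\top\mat{K}_k\e_j=\e_j^\top\mat{s}_k$ and $\al^\top\mat{s}_k=\xi^\top\mat{F}_k\xi=[k=0]$. Evaluating a word of length three from right to left shows that this WFA computes $\Ht$.
\end{proof}

\section{Spectral Learning from a Single Length}\label{sec:learn}

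In this section, $\F=\R$, and the learner can evaluate $\Ht(x_1\cdots x_l)$ on sequences of vectors of its choice. It knows bounds $r\ge r(\Ht)$ and $\rho\ge\rho(\Ht)$. We show that the automaton \eqref{eq:wfa} can be computed without estimating the middle of the train.

\subsection{Recovering the Outer Cores}

Draw independent random sequences $s^1,\dots,s^r$ and $t^1,\dots,t^r$ of length $l$. The subscripts ${\le k}$ and ${>k}$ denote the products of the first $k$ vectors and of the remaining ones. For $x\in T_k$, define the row vector
\[
\mat{c}_k(x)=\big(\Ht(x\,s^j_{>k})\big)_{j\le r}.
\]
By (R2), applied to suffixes, $\mat{c}_k$ identifies $E_k$ with a subspace of $\R^r$. Let $\mat{H}_k$ and $\mat{H}_k^\sigma$ be the $r\times r$ matrices whose $i$th rows are $\mat{c}_k(t^i_{\le k})$ and $\mat{c}_{k+1}(t^i_{\le k}\sigma)$. By (R2) again, the row space of $\mat{H}_k$ is this copy of $E_k$. Hence
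\begin{equation}\label{eq:cross}
\G_{k+1}^\sigma=\mat{H}_k^\dagger\mat{H}_k^\sigma\qquad\text{satisfies}\qquad\mat{c}_k(x)\,\G_{k+1}^\sigma=\mat{c}_{k+1}(x\sigma).
\end{equation}
Since $(\mat{H}_k)_{ij}=\sum_\sigma(s^j_{k+1})_\sigma(\mat{H}_k^\sigma)_{ij}$, one core costs $dr^2$ evaluations. In these coordinates, the initial vector is any row of $\mat{H}_0$, and the output is the first coordinate of $\mat{c}_l$.

\subsection{Recovering the Shared Core}

Assume that $l>6\rho$. Equation~\eqref{eq:core} only involves degrees $k\le3\rho+2$. For such $k$, define a linear map $\mat{b}$ on $T_k$ by its values on products:
\[
\mat{b}(x_1\cdots x_k)=\big(\mat{H}_p\,\G_{p+1}^{x_1}\cdots\G_{p+k}^{x_k}\big)_{0\le p<\rho}\in\R^{\rho r^2}.
\]
Here the cores are extended linearly to vector inputs. The $p$th block of $\mat{b}(x)$ has rows $\mat{c}_{p+k}(t^i_{\le p}x)$, so it vanishes exactly when $x$ does not occur at position $p$. By Lemma~\ref{lem:early}(a), the kernel of $\mat{b}$ is $J_k$. Thus the first $4\rho+1$ cores give coordinates on $B_k$, in which \eqref{eq:core} is a small linear system.

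The map $\mat{S}$ does depend on the whole train. However, once $\mat{P}$ and the $\A^\sigma$ are known, it can be found by linear regression on the features
\[
\mat{h}(x_1\cdots x_{l-4\rho})=\mat{c}_{2\rho}(x_1\cdots x_{2\rho})\,\mat{P}\,\A^{x_{2\rho+1}}\cdots\A^{x_{l-4\rho}} .
\]
Algorithm~\ref{alg:learn} collects these steps. All its random draws are independent.

\begin{algorithm}[ht]
\caption{Spectral learning of a linear 2-RNN from one length}\label{alg:learn}
\begin{algorithmic}[1]
\REQUIRE The length $l$, bounds $r$ and $\rho$, and access to evaluations of $\Ht$.
\STATE For each $0\le k<l$ with $k\le4\rho$ or $k\ge l-4\rho$, query the matrices $\mat{H}_k^\sigma$ and compute $\G_{k+1}^\sigma$ by \eqref{eq:cross}.\label{line:outer}
\STATE If $l\le6\rho$, all cores are known. Stack them as in \eqref{eq:stack} and return.
\STATE Draw random products $U_1,\dots,U_\rho$ of length $\rho$.
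\FOR{$i=1,\dots,r$}
\STATE Draw a random product $Z_i$ of length $\rho$ and random vectors $y_i,y_i'$.
\STATE Among $Z_iU_1,\dots,Z_iU_\rho$, select a maximal family with independent images under $\mat{b}$.
\STATE For $x$ in this family, form $\mat{X}_i$ with rows $\mat{b}(Z_iy_iy_i'x)$ and $\mat{Y}_i^\sigma$ with rows $\mat{b}(Z_iy_ix\sigma)$. Set $\A_i^\sigma=\mat{Y}_i^\sigma\mat{X}_i^\dagger$.
\ENDFOR
\STATE Set $\A^\sigma=\bigoplus_i\A_i^\sigma$ and $\mat{P}=\mat{C}^\dagger$, where $\mat{C}$ has a row $\mat{c}_{2\rho}(x)$ for each selected $x$.
\STATE For $r\rho$ random products $u$ of length $l-4\rho$, query $\mat{c}_{l-4\rho}(u)$. Solve the equations $\mat{h}(u)\mat{S}=\mat{c}_{l-4\rho}(u)$ by least squares.\label{line:readout}
\STATE Return the automaton \eqref{eq:wfa}, with each $E_k$ replaced by $\R^r$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
Suppose that $r(\Ht)\le r$ and $\rho(\Ht)\le\rho$. Algorithm~\ref{alg:learn} makes at most $10dr^2\rho$ non-adaptive evaluations and $l\cdot\mathrm{poly}(d,r,\rho)$ arithmetic operations. With probability one, it returns a linear 2-RNN with at most $7r\rho$ states that agrees with $\Ht$ on all of $(\R^d)^l$.

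In particular, if the target is any linear 2-RNN with $n$ states, then $10dn^4$ evaluations suffice and the output has at most $7n^3$ states.
\end{theorem}

\begin{proof}
Line~\ref{line:outer} makes at most $(8\rho+1)dr^2$ evaluations, and line~\ref{line:readout} makes $r^2\rho$. The total is at most $10dr^2\rho$. The queried sequences depend only on the random draws. All matrices have size polynomial in $d$, $r$ and $\rho$. The length enters only when sequences are written down and when $\mat{h}$ is evaluated, and both take time linear in $l$.

For $l\le6\rho$, correctness follows from \eqref{eq:cross}. Let $l>6\rho$. By (R2), the $U_j$ span $B_\rho$. Since $\mat{b}$ has kernel $J_{2\rho}$ in degree $2\rho$, the selected family is a basis of $Q_i=Z_iB_\rho$. In this basis, \eqref{eq:core} reads $\A_i^\sigma\mat{X}_i=\mat{Y}_i^\sigma$. By Lemma~\ref{lem:loop}, this system has exactly one solution, which is therefore the one computed.

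The matrix $\mat{C}$ is that of the proof of Theorem~\ref{thm:main}. Its row space is $E_{2\rho}$, so $\mat{P}\mat{C}$ is the identity on $E_{2\rho}$. By \eqref{eq:bulk}, some matrix $\mat{S}$ satisfies $\mat{h}(x)\mat{S}=\mat{c}_{l-4\rho}(x)$ for all $x\in T_{l-4\rho}$. The system in line~\ref{line:readout} is thus consistent. The products $u$ are independent of $\mat{h}$, which has rank at most $r\rho$, so by (R2) their images span its range. Every solution of the system therefore satisfies the identity for all $x$. The last $4\rho$ cores then turn $\mat{c}_{l-4\rho}$ into the value of $\Ht$.

The final claim follows from \eqref{eq:easy}, with $r=n$ and $\rho=n^2$.
\end{proof}

We close with some remarks. First, no complete basis of prefixes and suffixes is assumed. On the other hand, the queries are spliced from Gaussian sequences, so they are not independent examples as in \cite[Theorem~5]{LPR}.

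Second, if $\Ht$ is given as a tensor train, one can run the algorithm for $n=1,2,\dots$ and test each output on a fresh random sequence. With probability one, this finds a WFA with at most $7\,n(\Ht)^3$ states in polynomially many operations. The minimization problem of Proposition~\ref{prop:np} can thus be approximated within a polynomial.

Lastly, the guarantee concerns the length $l$ only, and some restriction of this kind is unavoidable. Replacing $\A^\sigma$ by $\lambda\A^\sigma$ and $\om$ by $\lambda^{-l}\om$ leaves all values at length $l$ unchanged, while it multiplies those at length $k$ by $\lambda^{k-l}$.

\section{Conclusion and Future Directions}

We showed that a tensor train is a small weighted automaton, or a small linear 2-RNN, exactly when its window rank is small. The worst-case number of states is $\Theta(r\rho)$, and it is $\Theta(r^2)$ for translation-invariant tensors. An automaton of this size can be learned at a single length, from a number of evaluations that does not depend on that length.

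The main question left open is stability. We have not shown that approximately low window rank implies closeness to a small automaton, and Algorithm~\ref{alg:learn} comes with no guarantee under noise. A second question is the best exponent achievable efficiently in the bound $7\,n(\Ht)^3$. Finally, it would be interesting to find an analogue of Theorem~\ref{thm:main} for weighted tree automata observed on trees of a single size.

\end{document}
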